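# Ordered Gradual Covering with an Unknown Decay Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how many location plans must be prepared for the Ordered Gradual Covering Location Problem (OGCLP) when the coverage decay function is not known. A *portfolio* is a list that contains, for every decay function, a plan within a given ratio of the optimum. Our main results concern $n$ customers of unit demand who share one non-increasing decay function, and non-negative modeling vectors.

For every ratio below $1/2$ there is a portfolio of size polynomial in $n$, even if facilities may lie anywhere on the network. This holds for all non-decreasing modeling vectors at once, and for each modeling vector whose cumulative weights have polynomial range. For the standard gradual cover objective the value $1/2$ is sharp: a larger ratio may require $n^{\Omega(\log n)}$ plans in the discrete problem and uncountably many on a network. For the discrete problem with non-decreasing modeling vectors we construct, in polynomial time, a portfolio with any ratio below $1-1/\sqrt e$. No ratio above this value is achievable in polynomial time unless P = NP. If the listed plans may open $b$ times as many facilities, for a fixed integer $b$, the two thresholds become $1-2^{-b}$ and $1-e^{-b/2}$.

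For unknown demands and customer-specific decay functions we determine, for each non-negative modeling vector, the best ratio that finite portfolios guarantee on all networks.

**Keywords:** Gradual Covering, Ordered Median Function, Solution Portfolios, Maximal Lotteries

## 1 Introduction

In this paper we study how much of an ordered gradual covering problem can be solved before its decay function is known.

The Gradual Cover Location Problem (GCLP) [5] values a customer by a non-increasing function of the distance to the nearest facility. Berman, Kalcsics, Krass and Nickel [4] joined it with the ordered median objective [18]. In the resulting OGCLP the coverage values are sorted and then weighted by a modeling vector $\lambda$. The main results of [4] are finite dominating sets, which are built from the radii, breakpoints and intersection points of the coverage functions.

The two ingredients of this model have a different status. The modeling vector is a policy of the planner. The decay function describes the customers and has to be estimated, and even its form (linear, exponential, stepwise) may be in doubt. It is therefore natural to look for a list of plans, drawn up from the network alone, that contains a good plan for whichever decay function turns out to be right.

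Such lists were named *portfolios* by Gupta, Moondra and Singh [16, 17]. When the costs of the customers are known and only the ordered norm to be minimized is unknown, polynomially many solutions come arbitrarily close to the optimum. This follows from the geometric grouping of ranks of Chakrabarty and Swamy [8], see [16]. An unknown decay function is harder to handle, since every distance becomes a separate criterion, and the general bounds for approximate Pareto sets [17, 19] are exponential in the number of criteria. Grouping ranks gives only a quasi-polynomial list in the discrete problem, and no finite list on a network. Lists for unknown submodular objectives have been studied in the unconstrained setting [1]. To our knowledge, portfolios for an unknown decay function have not been considered.

We show that the answer is governed by two sharp thresholds. For the GCLP with $n$ unit customers and a common decay function, the worst case for a fixed ratio $\rho$ is as follows.

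| Ratio | Portfolio |
|---|---|
| $0<\rho<1-1/\sqrt e\approx0.393$ | polynomial size, and computable in polynomial time in the discrete problem |
| $1-1/\sqrt e<\rho<1/2$ | polynomial size, but not computable in polynomial time unless P = NP |
| $\rho=1/2$ | size bounded by a function of $n$ |
| $1/2<\rho<1$ | $n^{\Theta(\log n)}$ plans for polynomially many candidate sites, uncountably many on a network |

The upper bounds hold with a single list for all non-negative, non-decreasing modeling vectors. For comparison, when the decay function is known, the greedy algorithm attains the ratio $1-1/e$ for the discrete GCLP [10].

The ordered point of view drives the proofs even for the GCLP. We regard plans as candidates in an election whose voters are the *ranks*: rank $k$ prefers the plan with the smaller $k$-th smallest travel distance. These preferences do not depend on the decay function. We can therefore use maximal lotteries [12] and their relatives, namely box covers [3], dominating sets of majority tournaments [2] and approximately dominating sets [6, 9].

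Notation and the definition of a portfolio are given in Sections 1.1 and 1.2. Section 2 determines what finite portfolios can achieve on a network. Portfolios of polynomial size are obtained in Section 3, and Section 4 contains the algorithm for the discrete problem. The matching lower bounds are proved in Section 5. Section 6 summarizes the results and lists open questions.

### 1.1 Preliminaries

Let $G$ be a connected undirected network with positive edge lengths. There are $n$ customers, located at nodes. A node may host several customers or none. A *$p$-plan* is a non-empty set of at most $p$ facility locations. In the *network problem* any point of $G$ may be used. In the *discrete problem* the locations belong to a given set $J$ of nodes, called sites. The distance from customer $i$ to a plan $S$ is $d_i(S)$.

A *decay function* is any non-increasing function $f:[0,\infty)\to[0,1]$. Our lower bounds use only step functions with bounded support, which can be scaled so that $f(0)=1$.

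Customer $i$, with demand $w_i\ge0$ and decay function $f_i$, has coverage $c_i(S)=w_if_i(d_i(S))$. Throughout the paper the modeling vector satisfies $\lambda\ge0$ and $\lambda\neq0$. For $c\in\mathbb R^n_+$ put
$$\Phi_\lambda(c)=\sum_{i=1}^n\lambda_i\,c_{\sigma(i)},\qquad c_{\sigma(1)}\le\dots\le c_{\sigma(n)}.$$
The OGCLP asks for a $p$-plan maximizing $g(S)=\Phi_\lambda(c(S))$. We call this the *general model*.

In the *homogeneous model*, $w_i=1$ and $f_i=f$ for all $i$. For $\lambda=(1,\dots,1)$ it includes the GCLP with a common decay function and integer node demands, with $n$ equal to the total demand. Let $d_{(1)}(S)\le\dots\le d_{(n)}(S)$ be the sorted distances, and let $N_r(S)$ be the number of customers within distance $r$ of $S$. Define the *cumulative weights*
$$W(k)=\lambda_n+\lambda_{n-1}+\dots+\lambda_{n-k+1},\qquad W(0)=0.$$
With the convention $f(d_{(n+1)}(S))=0$, we have
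$$g(S)=\sum_{k=1}^n\lambda_{n-k+1}f(d_{(k)}(S))=\sum_{k=1}^nW(k)\big[f(d_{(k)}(S))-f(d_{(k+1)}(S))\big].\tag{1}$$
For a step function $f=\sum_r\pi_r\mathbf 1_{[0,r]}$ this becomes
$$g(S)=\sum_r\pi_r\,W(N_r(S)).\tag{2}$$
Note that $W$ is concave exactly when $\lambda$ is non-decreasing.

### 1.2 Portfolios and Modeling Vectors

**Definition 1.1** Let $0<\rho\le1$ and let $b\ge1$ be an integer. A set $\mathcal S$ of $bp$-plans is a *$(\rho,b)$-portfolio* for a class of objectives if, for every objective $g$ in the class and every $p$-plan $S^*$, some $S\in\mathcal S$ satisfies $g(S)\ge\rho\,g(S^*)$.

The main case is $b=1$. Larger values of $b$ show how far additional facilities make up for the missing information.

The *range* $\Gamma(\lambda)$ is $W(n)$ divided by the smallest positive value of $W$.

**Examples of modeling vectors**

1. *Non-decreasing vectors*, such as the median and $k$-cover vectors of [4], have $\Gamma\le n$.
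2. *0/1 vectors*, such as the $k$-centra and trimmed-cover vectors of [4], have $\Gamma\le n$.
3. *Power vectors* are defined by $W(k)=k^\gamma$ for a fixed $\gamma>0$ and have $\Gamma=n^\gamma$. The exponent $\gamma=1$ gives the GCLP, and $\gamma=2$ gives the Gini weights $(2n-1,\dots,3,1)$.

## 2 Finite Portfolios on a Network

We use the following theorem of Bárány and Lehel [3]. *For every $n$ there is a number $C_n$ such that every compact set $X\subset\mathbb R^n$ has a subset $Y$ with $|Y|\le C_n$ for which each point of $X$ lies in the axis-parallel box spanned by two points of $Y$.*

For $A\subseteq\{1,\dots,n\}$, let $c^A$ agree with $c$ on $A$ and vanish on the complement $\bar A$. Define the *halving constant*
$$H(\lambda)=\inf\left\{\frac{\max\{\Phi_\lambda(c^A),\Phi_\lambda(c^{\bar A})\}}{\Phi_\lambda(c)}\;:\;c\ge0,\ \Phi_\lambda(c)>0,\ A\subseteq\{1,\dots,n\}\right\}.$$
For non-decreasing $\lambda$ the function $\Phi_\lambda$ is subadditive, so $H(\lambda)\ge1/2$. For the center vector $(1,0,\dots,0)$ with $n\ge2$ we have $H(\lambda)=0$.

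**Theorem 2.1** *Consider the network problem.*

1. *In the general model there is an $(H(\lambda),1)$-portfolio of size at most $C_n$ for all demands and all decay functions, provided $H(\lambda)>0$.*
2. *If $\rho>H(\lambda)$, there is a path network with $p=1$ on which every $(\rho,1)$-portfolio for this class is uncountable.*
3. *In the homogeneous model there is a $(1/2,1)$-portfolio of size at most $C_n$ for all $\lambda\ge0$ and all $f$.*

**Proof**

1. The vectors $(d_1(S),\dots,d_n(S))$ of the $p$-plans form a continuous image of $G^p$, hence a compact set. Apply the Bárány–Lehel theorem and keep one plan for each point of $Y$. For every $S^*$ there are then listed plans $S',S''$ with $\min\{d_i(S'),d_i(S'')\}\le d_i(S^*)$ for all $i$. Put $c=c(S^*)$ and $A=\{i:d_i(S')\le d_i(S^*)\}$. Then $c(S')\ge c^A$ and $c(S'')\ge c^{\bar A}$. The claim follows because $\Phi_\lambda$ is monotone.

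2. Choose $c$ and $A$ for which the quotient defining $H(\lambda)$ is below $\rho$. Both $A$ and $\bar A$ are non-empty. Place the customers at the $n$ nodes of a path, those of $A$ first, and let $x$ be an interior point of the edge between the two parts. Take $w_i=c_i$ and $f_i=\mathbf 1_{[0,d_i(x)]}$, so that $g(x)=\Phi_\lambda(c)$. A point $y\ne x$ is farther than $x$ from all of $A$ or from all of $\bar A$. Hence $g(y)<\rho g(x)$, and the portfolio must contain every such $x$.

3. Argue as in part 1 with the sorted distance vectors. The first sum in (1) gives $g(S')+g(S'')\ge g(S^*)$. □

The next example shows that the constant in part 3 is best possible.

**Example 2.1** Let $p=1$ and $\lambda=(1,\dots,1)$. Take a star with one customer at each of its $n\ge3$ leaves. The edge to leaf 1 has length 1 and the other edges have length 2. For $t\in(0,1)$ let $x_t$ be the point at distance $t$ from leaf 1. Choose a decay function with two steps such that, up to a constant factor,
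$$g(y)=N_t(y)+N_{3-t}(y)/n.$$
Then $g(x_t)=2$. Now let $y\neq x_t$. If $N_t(y)=0$, then $g(y)\le1$. Otherwise $N_t(y)=1$, and $y$ is either closer than $t$ to leaf 1 or within $t$ of another leaf. In both cases $N_{3-t}(y)\le2$. Thus a portfolio with ratio above $1/2+1/n$ contains all the points $x_t$.

The number $C_n$ grows doubly exponentially with $n$ [2, 3]. We now show that in the homogeneous model an arbitrarily small loss in the ratio brings the size down to a polynomial.

## 3 Portfolios of Polynomial Size

From now on the model is homogeneous. In Sections 3 and 4 we fix a large integer $h$ and put $\varepsilon=1/h$.

### 3.1 Ranks as Voters

We first group the ranks geometrically, as in [8]. Call $k_1<\dots<k_L$ a *grid* for $\lambda$ if $W(k)=0$ for $k<k_1$ and
$$W(k)\le(1+\varepsilon)W(k_\ell)\qquad\text{for }k_\ell\le k<k_{\ell+1},$$
where $k_{L+1}=n+1$. To obtain a grid, let $k_1$ be the first $k$ with $W(k)>0$, and let $k_{\ell+1}$ be the first $k$ with $W(k)>(1+\varepsilon)W(k_\ell)$. Then $L\le1+\log_{1+\varepsilon}\Gamma(\lambda)$.

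The grid obtained in this way for $(1,\dots,1)$ is the *standard grid*. It has $L=O(\log n)$. It is a grid for every non-decreasing $\lambda$, because $W(k)/k$ is then non-increasing.

The *profile* of a plan is the vector $x(S)$ with entries $x_\ell(S)=d_{(k_\ell)}(S)$. With $k_0=0$, put
$$\tilde g(S)=\sum_{\ell=1}^L\big(W(k_\ell)-W(k_{\ell-1})\big)f(x_\ell(S)).$$
This is the value of (1) when $W(k)$ is replaced by $W(k_\ell)$ for $k_\ell\le k<k_{\ell+1}$. The second sum in (1) therefore gives
$$\tilde g(S)\le g(S)\le(1+\varepsilon)\tilde g(S).\tag{3}$$

**Remark:** In the discrete problem there are at most $(n|J|)^L$ profiles. Keeping one plan per profile gives a $(1/(1+\varepsilon),1)$-portfolio. Its size is $n^{O(\log n)}$ if $|J|$ and $\Gamma(\lambda)$ are polynomial in $n$.

Let $a$ be a probability vector on $\{1,\dots,L\}$, which we regard as weights of the voters. For a lottery (probability distribution) $\mu$ on vectors $y\in\mathbb R^L$ and a vector $x\in\mathbb R^L$, define
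$$V_a(\mu,x)=\sum_{\ell}a_\ell\,\mu\{y:y_\ell\le x_\ell\}.$$
The following lemma is the classical existence statement for maximal lotteries [12].

**Lemma 3.1** *For every finite non-empty $X\subset\mathbb R^L$ and every $a$, there is a lottery $\mu$ on $X$ with $V_a(\mu,x)\ge1/2$ for all $x\in X$.*

**Proof**
If $x$ and $y$ are drawn independently from the same lottery, then $y_\ell\le x_\ell$ with probability at least $1/2$. So every mixed strategy of the player choosing $x$ has a reply with payoff at least $1/2$. The minimax theorem completes the proof. □

Let $\mathcal A$ be the set of probability vectors whose entries are multiples of $1/(hL)$. Then $|\mathcal A|\le2^{(h+1)L}$. For every probability vector $a$ there is an $a'\in\mathcal A$ with
$$\sum_\ell a_\ell\theta_\ell\ge\sum_\ell a'_\ell\theta_\ell-\varepsilon\qquad\text{for all }\theta\in[0,1]^L.\tag{4}$$
Indeed, round every entry down and add the remainder, which is at most $\varepsilon$, to the first entry.

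### 3.2 The Portfolio

The next lemma gives a small set of profiles that can be mixed so as to match any given profile about half of the time *at every rank*. The first step of its proof is a variant of the theorem of Charikar, Ramakrishnan and Wang [9] on maximal lotteries with small support. We include a proof of that step because our set of candidates may be infinite.

**Lemma 3.2** *Every non-empty compact set $X\subset\mathbb R^L$ has a subset $Y$ with $|Y|\le(hL+1)2^{(h+1)L}$ and the following property. For every $x\in X$ there is a lottery $\mu$ on $Y$ such that*
$$\mu\{y:y_\ell\le x_\ell\}\ge\tfrac12-2\varepsilon\qquad\text{for all }\ell.$$

**Proof**
Fix $a\in\mathcal A$. We claim that some lottery $\mu_a$ on at most $hL+1$ points of $X$ satisfies $V_a(\mu_a,x)\ge1/2-\varepsilon$ for all $x\in X$.

Suppose first that $X$ is finite, and take $\mu$ from Lemma 3.1. For $i=1,\dots,h$ let $q_{\ell i}$ be the least $t$ with $\mu\{y_\ell\le t\}\ge i/h$. By Carathéodory's theorem, some lottery $\mu_a$ on at most $hL+1$ points gives the $hL$ events $\{y_\ell\le q_{\ell i}\}$ the same probabilities as $\mu$. Given $t$, put $i=\lfloor h\,\mu\{y_\ell\le t\}\rfloor$. Then $i=0$ or $q_{\ell i}\le t$. In both cases
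$$\mu_a\{y_\ell\le t\}\ge i/h\ge\mu\{y_\ell\le t\}-\varepsilon,$$
which proves the claim for finite $X$.

For general $X$, the lotteries on at most $hL+1$ points are parametrized by the product of $X^{hL+1}$ and a simplex, which is compact. For fixed $x$, the function $V_a(\cdot,x)$ is upper semicontinuous on this space. So the sets $\{V_a(\cdot,x)\ge1/2-\varepsilon\}$ are closed. By the finite case, any finitely many of them intersect. Hence all of them do, and the claim follows.

Let $Y$ be the union of the supports of the lotteries $\mu_a$, $a\in\mathcal A$, and fix $x\in X$. By (4), for every probability vector $a$ some lottery $\mu$ on $Y$ has $V_a(\mu,x)\ge1/2-2\varepsilon$. Now apply the minimax theorem to the game in which one player chooses $y\in Y$, the other chooses $\ell$, and the payoff is the indicator of $y_\ell\le x_\ell$. □

**Theorem 3.1** *Let $b\ge1$ and $\rho<1-2^{-b}$. There is a constant $C=C(\rho,b)$ such that every instance of the homogeneous model, in the network or the discrete problem, has*

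1. *for each $\lambda\ge0$, a $(\rho,b)$-portfolio for all $f$ of size at most $(2\Gamma(\lambda))^C$;*
2. *a $(\rho,b)$-portfolio for all non-decreasing $\lambda\ge0$ and all $f$ of size at most $(2n)^C$.*

**Proof**
Use the grid of $\lambda$ for part 1 and the standard grid for part 2. Apply Lemma 3.2 to the compact set of profiles of $p$-plans. For each $y\in Y$ fix a $p$-plan $S^y$ with profile $y$. Let $\mathcal S$ consist of all unions of $b$ of these plans, with repetitions allowed. Then $|\mathcal S|\le|Y|^b=2^{O(L)}$, as required.

Given $S^*$, take the lottery of Lemma 3.2 for $x(S^*)$. Let $T$ be the union of $b$ plans drawn independently from it. Adding facilities does not increase any entry of the profile. So, for every $\ell$, we have $x_\ell(T)\le x_\ell(S^*)$ with probability at least $1-(1/2+2\varepsilon)^b$. Since $f$ is non-negative and non-increasing, (3) gives
$$\mathbb E\,g(T)\ge\mathbb E\,\tilde g(T)\ge\frac{1-(1/2+2\varepsilon)^b}{1+\varepsilon}\,g(S^*).$$
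For large $h$ the factor exceeds $\rho$, and some outcome $T\in\mathcal S$ is at least as good as the mean. □

Observe that the size bounds depend neither on $p$ nor on the size of the network.

## 4 Computing a Portfolio for the Discrete Problem

The proof above works with the set of all profiles, and it is NP-hard to decide whether a prescribed profile can be met. We therefore add facilities one at a time. At each step we hold the election among all profiles that pass a linear test.

Let $\mathcal R$ be the set of customer–site distances. We use the standard grid. Running times are measured in $n$ and the encoding length of the network, and we assume $p\le|J|$.

### 4.1 Adding One Facility

For $r\in\mathcal R$ and $1\le j\le n$, the *deficit* of a set $T\subseteq J$ is
$$D_{rj}(T)=1-\min\{N_r(T)/j,\,1\},$$
where $N_r(\emptyset)=0$. For a lottery $\nu$ on such sets, let $D_{rj}(\nu)$ be the mean deficit. For a probability vector $z$ on $J$, put
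$$\Delta_{rj}(\nu,z)=\sum_{s\in J}z_s\,\mathbb E_{T\sim\nu}\big[D_{rj}(T)-D_{rj}(T\cup\{s\})\big]\ge0.$$
This is the mean reduction of the deficit when an independent site drawn from $z$ is added.

**Definition 4.1** A vector $x\in\mathcal R^L$ is *admissible* for $\nu$ if some probability vector $z$ satisfies
$$p\,\Delta_{rj}(\nu,z)\ge D_{rj}(\nu)\qquad\text{for all }\ell,\ r\ge x_\ell,\ j\le k_\ell.$$

Admissibility can be tested by linear programming, and it is preserved when entries of $x$ increase.

The profile of every $p$-plan $S^*$ is admissible. To see this, let $r\ge x_\ell(S^*)$ and $j\le k_\ell$. Then $D_{rj}(T\cup S^*)=0$. Since $\min\{N_r(\cdot),j\}$ is monotone and submodular,
$$\sum_{s\in S^*}\big[D_{rj}(T)-D_{rj}(T\cup\{s\})\big]\ge D_{rj}(T).$$
So the uniform distribution on $S^*$ is a suitable $z$.

**Lemma 4.1** *Given $a\in\mathcal A$ and an explicitly listed lottery $\nu$ with rational probabilities, one can find in polynomial time a probability vector $z$ and numbers $\theta_{\ell r}\in[0,1]$ such that*
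$$p\,\Delta_{rj}(\nu,z)\ge\theta_{\ell r}D_{rj}(\nu)\qquad\text{for all }\ell,\ r\in\mathcal R,\ j\le k_\ell,\tag{5}$$
$$\sum_\ell a_\ell\,\theta_{\ell x_\ell}\ge\tfrac12-\varepsilon\qquad\text{for all admissible }x.\tag{6}$$

**Proof**
Let $\Pi$ be the polytope of pairs $(z,\theta)$ satisfying these conditions with $1/2$ on the right of (6). We first show that $\Pi\ne\emptyset$. Apply Lemma 3.1 to the set of admissible vectors to obtain a lottery $\mu$. For each admissible $y$ choose $z(y)$ as in Definition 4.1. Put
$$z=\mathbb E_{y\sim\mu}\,z(y),\qquad\theta_{\ell r}=\mu\{y_\ell\le r\}.$$
Then (5) holds because $\Delta_{rj}$ is non-negative and linear in $z$. The left side of (6) equals $V_a(\mu,x)\ge1/2$.

Next we describe a test that either returns a violated inequality of $\Pi$ or accepts a given pair $(z,\theta)$. The polynomially many constraints other than (6) are checked directly. Then, for each $u\in\{0,\dots,h\}^L$, let $x^u_\ell$ be the largest $r\in\mathcal R$ with $\theta_{\ell r}\le u_\ell/h$. We skip $u$ if some entry is undefined. If some $x^u$ is admissible and $\sum_\ell a_\ell\theta_{\ell x^u_\ell}<1/2$, the test returns the inequality belonging to $x^u$. Otherwise it accepts. There are only $(h+1)^L=n^{O(1)}$ vectors $u$.

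An accepted pair satisfies (6). Indeed, let $x$ be admissible and put $u_\ell=\lceil h\theta_{\ell x_\ell}\rceil$. Then $x^u$ is defined and $x^u\ge x$, so $x^u$ is admissible. Moreover $\theta_{\ell x_\ell}\ge\theta_{\ell x^u_\ell}-\varepsilon$ for all $\ell$.

The ellipsoid method finds a point of a non-empty polytope, whose inequalities have polynomial encoding length, in polynomial time from a separation oracle [14, Chapter 6]. Run it on $\Pi$ with our test as the oracle, and stop at the first accepted pair. If no queried pair is accepted, then all answers were correct for $\Pi$. The method then ends with a point of $\Pi$, which also satisfies (5) and (6). □

### 4.2 The Algorithm

If $p<h^2$, we list all $p$-plans. Otherwise put $t=\lfloor bp/h\rfloor$. For every sequence $(a^1,\dots,a^h)\in\mathcal A^h$ we perform one *run*.

A run starts with the lottery $\nu$ concentrated on the empty set. It has $h$ phases of $t$ steps each. A step of phase $\tau$ consists of three operations, in which $K=n|\mathcal R|+1$.

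1. Apply Lemma 4.1 to $\nu$ and $a^\tau$. Replace $\nu$ by the distribution of $T\cup\{s\}$, where $T\sim\nu$ and $s\sim z$ are independent.
2. Reduce the support to at most $K$ sets without changing any mean deficit. This amounts to finding a basic feasible solution of a system of $K$ linear equations.
3. Round the probabilities down to multiples of $1/(Kbph)$ and give the remainder to one set in the support.

The output is the union, over all runs, of the supports of the final lotteries.

Operation 2 is the derandomization device of Buchbinder and Feldman [7]. In the analysis we choose the weights $a^\tau$ by the multiplicative rule familiar from boosting [13].

**Theorem 4.1** *Fix $b\ge1$ and $\rho<1-e^{-b/2}$. For the discrete problem in the homogeneous model, a $(\rho,b)$-portfolio for all non-decreasing $\lambda\ge0$ and all $f$ can be computed in deterministic polynomial time.*

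**Proof**
Let $h>4b$ be a constant. We may assume $p\ge h^2$. There are $|\mathcal A|^h=n^{O(1)}$ runs, each of $ht\le bp$ steps. Operations 2 and 3 keep the encoding length of $\nu$ polynomial. Hence the algorithm runs in polynomial time and outputs $bp$-plans.

Fix $\lambda$, $f$ and a $p$-plan $S^*$ with $g(S^*)>0$, and let $x=x(S^*)$. Only the values of $f$ on $\mathcal R$ matter, so (2) holds with coefficients $\pi_r\ge0$, $r\in\mathcal R$. Define
$$\mathcal R_\ell=\{r\in\mathcal R:k_\ell\le N_r(S^*)<k_{\ell+1}\},\qquad\omega_\ell=W(k_\ell)\sum_{r\in\mathcal R_\ell}\pi_r.$$
By the grid property,
$$\sum_\ell\omega_\ell\ge g(S^*)/(1+\varepsilon).\tag{7}$$

*The value of a run.* Let $\eta=t/p$. Then $\eta\le b\varepsilon$ and $h\eta\ge b-h/p\ge b-\varepsilon$. Let $\Theta^\tau_\ell$ be the average of $\theta_{\ell x_\ell}$ over the steps of phase $\tau$. Put $e^0_\ell=1$ and
$$e^\tau_\ell=\exp\big(-\eta(\Theta^1_\ell+\dots+\Theta^\tau_\ell)\big).$$

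Let $j\le k_\ell$ and $D=D_{x_\ell j}(\nu)$. By (5), one step replaces $D$ by at most
$$(1-\theta_{\ell x_\ell}/p)D+\varepsilon/(bp),$$
where the last term accounts for the rounding. So the final lottery $\nu$ satisfies $D_{x_\ell j}(\nu)\le e^h_\ell+\varepsilon$.

Since $W$ is concave and non-decreasing, there are numbers $\alpha_j\ge0$ with sum $W(k_\ell)$ such that, for all integers $N\ge0$,
$$W(\min\{N,k_\ell\})=\sum_{j\le k_\ell}\alpha_j\min\{N/j,1\}.$$
Every $r\in\mathcal R_\ell$ is at least $x_\ell$. For such $r$ we obtain $\mathbb E_{T\sim\nu}W(N_r(T))\ge W(k_\ell)(1-e^h_\ell-\varepsilon)$. By (2),
$$\mathbb E_{T\sim\nu}\,g(T)\ge(1-\varepsilon)Z_0-Z_h,\qquad\text{where }Z_\tau=\sum_\ell\omega_\ell e^\tau_\ell.\tag{8}$$

*The choice of a run.* The first $\tau-1$ phases depend only on $a^1,\dots,a^{\tau-1}$. We may therefore choose $a^\tau\in\mathcal A$ inductively as the approximation (4) of the probability vector $(\omega_\ell e^{\tau-1}_\ell/Z_{\tau-1})_\ell$. The profile $x$ is admissible at every step. Averaging (6) over phase $\tau$ and applying (4) gives
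$$\sum_\ell\omega_\ell e^{\tau-1}_\ell\,\Theta^\tau_\ell\ge(\tfrac12-2\varepsilon)Z_{\tau-1}.$$
For $\Theta\in[0,1]$ we have $e^{-\eta\Theta}\le1-(1-e^{-\eta})\Theta\le1-\eta(1-\eta)\Theta$. Hence
$$Z_\tau\le\big(1-\eta(1-\eta)(\tfrac12-2\varepsilon)\big)Z_{\tau-1}.$$
Multiplying these inequalities and using (7) and (8), we get, for large $h$,
$$\mathbb E_{T\sim\nu}\,g(T)\ge\frac{1-\varepsilon-\exp\big(-(b-\varepsilon)(1-b\varepsilon)(\frac12-2\varepsilon)\big)}{1+\varepsilon}\;g(S^*).$$
The factor tends to $1-e^{-b/2}$ as $h\to\infty$. So, for a suitable constant $h$, some plan in the support of $\nu$ has value at least $\rho\,g(S^*)$. □

## 5 Lower Bounds

Both thresholds are established with one construction. It repeats the conflict of Example 2.1 on many different scales, so that a short list cannot anticipate the right compromise on more than a few of them.

### 5.1 A Family of Networks

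Fix $b$, the exponent $\gamma>0$ of a power vector, and $\delta\in(0,1)$. Choose an integer $B\ge2$ such that
$$\Big(\chi+\frac1{B-1}\Big)^\gamma\le\chi^\gamma+\delta\qquad\text{for all }\chi\in[0,1].\tag{9}$$
The construction has the following data:

- a family $\mathcal F$ of subsets of a set $U$, such that $U$ can be covered by at most $\kappa$ of them;
- a set $O$ of $M$ *options*, with $q$ linear orders $\prec_1,\dots,\prec_q$;
- a number $P$ of *blocks*.

We put $p=P\kappa$ and assume $M\ge bp$.

A *level* is a pair $(i,v)$ with $1\le i\le P$ and $1\le v\le q$. It receives the number $\ell=(i-1)q+v$. Level $\ell$ has $n_\ell=bp|U|B^\ell$ customers, each at a node of its own. Every element of $U$ is represented by $n_\ell/|U|$ of them.

The sites are further nodes $(i,y,F)$, where $1\le i\le P$, $y\in O$ and $F\in\mathcal F$. Every site is joined to every customer. The edge from $(i,y,F)$ to a customer of level $\ell=(i,v)$ who represents an element of $F$ has length
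$$r_\ell(y)=1+\frac{(\ell-1)M+|\{y':y'\prec_vy\}|}{PqM}\in[1,2).$$
All other edges have length 2.

For a plan $S$, let $\bar S$ be obtained by moving each point to the site end of an edge containing it. In the discrete problem $\bar S=S$. For a *target* $x\in O^P$ put
$$S_{iv}=\{(i,y,F)\in\bar S:\ y\prec_vx_i\}.$$
Let $\chi_{iv}$ be the fraction of $U$ covered by the sets $F$ occurring in $S_{iv}$.

**Lemma 5.1** *Let $\mathcal S$ be a $(\rho,b)$-portfolio for the power vector and all $f$, in the network or the discrete problem. If $|\mathcal S|<(M/(bp))^{\delta P}$, then there are $S\in\mathcal S$ and a target $x$ with*
$$\frac1{Pq}\sum_{i,v}\chi_{iv}^\gamma\ge\rho-2\delta.$$

**Proof**
Say that $S$ *hits* block $i$ if $\bar S$ contains a site $(i,x_i,F)$. Choose $x$ uniformly at random and let $s=\lceil\delta P\rceil$. If $S$ hits at least $s$ blocks, then some $s$ sites of $\bar S$ from different blocks all carry the target option. This has probability at most $(bp/M)^s$. By the union bound, we can fix a target for which every plan in $\mathcal S$ hits fewer than $\delta P$ blocks.

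By (2), there is a step decay function for which, up to a constant factor,
$$g(S)=\frac1{Pq}\sum_{\ell=(i,v)}\Big(\frac{N_{r_\ell(x_i)}(S)}{n_\ell}\Big)^\gamma.$$
Let $S^*$ consist of the sites $(i,x_i,F)$, where $i$ runs through the blocks and $F$ runs through a cover of size at most $\kappa$. Then $g(S^*)\ge1$. Hence some $S\in\mathcal S$ has $g(S)\ge\rho$.

We bound $N_r(S)$ for $r=r_\ell(x_i)<2$. Consider a point on the edge between a site and a customer. All edges have length at least 1. So the point can reach another customer within distance $r$ only through that site, along one further edge of length at most $r$. Such an edge cannot lead to a later level.

The customers of earlier levels, together with the at most $bp$ customers at the ends of the edges carrying $S$, number at most
$$bp|U|(1+B+\dots+B^{\ell-1})\le n_\ell/(B-1).$$
Apart from these, $S$ reaches at most $\chi_{iv}n_\ell$ customers if block $i$ is not hit, and at most $n_\ell$ if it is hit. By (9) and the choice of $x$,
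$$\rho\le g(S)\le\frac1{Pq}\sum_{i,v}\chi_{iv}^\gamma+2\delta.\qquad□$$

### 5.2 The Size of a Portfolio

**Theorem 5.1** *Fix $b\ge1$, $\gamma>0$ and $\rho>1-2^{-b}$, and let $W(k)=k^\gamma$. There are homogeneous instances with arbitrarily large $n$ and $n^{O(1)}$ nodes on which every $(\rho,b)$-portfolio for all $f$ has size*
$$n^{\Omega(\log n)}\ \text{ if }b=1,\qquad n^{\Omega(\log n/\log\log n)}\ \text{ if }b\ge2.$$
*This holds in the network and in the discrete problem.*

**Proof**
Choose $\delta$ with $3\delta<\rho-(1-2^{-b})$. Let $U$ have one element, $\mathcal F=\{U\}$ and $\kappa=1$. Then $p=P$, and $\chi_{iv}$ is 1 or 0 according as $S_{iv}$ is non-empty or empty. We shall choose the orders so that the mean of the $\chi_{iv}$ is at most $1-2^{-b}+\delta$ for every $bp$-plan and every target. Lemma 5.1 then gives
$$|\mathcal S|\ge\big(M/(bP)\big)^{\delta P}.\tag{10}$$

*The case $b=1$.* Take $M=2^P$ and $q=2$, with two opposite orders. Every site lies in at most one set $S_{iv}$, so the mean is at most $1/2$. Here $\log n=\Theta(P)$, and the bound (10) is $2^{\Omega(P^2)}$.

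*The case $b\ge2$.* Let $O=\{0,1\}^m$ with $m$ large. Choose strings $\xi^1,\dots,\xi^q\in\{0,1\}^m$ such that, on every set $I$ of at most $b+1$ positions, every pattern appears in at least a fraction $2^{-|I|}-\delta$ of the strings. There are at most $(2m+1)^{b+1}$ such requirements. For random strings each fails with probability at most $e^{-2\delta^2q}$, by Hoeffding's inequality. So $q=O(\log m)$ suffices.

Let $\prec_v$ order the options $y$ by the lexicographic order of $y\oplus\xi^v$. Thus $y\prec_vx_i$ exactly when $y\neq x_i$ and $\xi^v$ differs from $x_i$ at the first position where $y$ does.

Let $t_i$ be the number of sites of $\bar S$ in block $i$, and suppose $t_i\le b+1$. For each of these sites whose option is not $x_i$, take the first position at which the option differs from $x_i$. These positions form a set $I$ with $|I|\le t_i$. If $\xi^v$ agrees with $x_i$ on $I$, then $\chi_{iv}=0$. Hence
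$$\frac1q\sum_v\chi_{iv}\le1-2^{-t_i}+\delta.$$

Let $\Lambda(t)=1-2^{-b}+2^{-b-1}(t-b)$. This line meets the concave function $1-2^{-t}$ at $t=b$ and $t=b+1$, so $\Lambda(t)\ge1-2^{-t}$ at all integers. Moreover $\Lambda(t)\ge1$ for $t\ge b+2$. Therefore $\frac1q\sum_v\chi_{iv}\le\Lambda(t_i)+\delta$ for every block. The mean of the $t_i$ is at most $b$, so the mean of the $\chi_{iv}$ is at most $1-2^{-b}+\delta$.

Finally take $P=\lfloor m/q\rfloor$. Then $\log n=\Theta(m)$, and the bound (10) is $2^{\Omega(m^2/\log m)}$. In both cases the number of sites is $PM=n^{O(1)}$. □

**Remark:** For power vectors, $n^{\Omega(1)}$ plans may be needed for any fixed $\rho>0$, so the polynomial growth in Theorem 3.1 is unavoidable. Take $U,\mathcal F,\kappa$ as in the last proof, $O=\{1,\dots,q\}$ and $\delta=\rho/2$. Let the site with block $i$ and option $y$ keep its short edges only to level $(i,y)$, and let $g$ average over the $P$ levels $(i,x_i)$ only. The estimate in Lemma 5.1 shows that a plan of value at least $\rho$ hits at least $\rho P/2$ blocks. For a random target this has probability at most $2^{bP}q^{-\rho P/2}$, which is at most $2^{-P}$ for a large constant $q$. So at least $2^P=n^{\Omega(1)}$ plans are needed.

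### 5.3 The Complexity of Computing a Portfolio

Dinur and Steurer [11] proved that, for every $\alpha>0$, it is NP-hard to approximate Set Cover on a ground set $U$ within the factor $(1-\alpha)\ln|U|$. We reduce to this result by repeated partial covering, following Guha and Khuller [15].

**Theorem 5.2** *Fix $b\ge1$ and $\rho>1-e^{-b/2}$. Unless P = NP, no deterministic polynomial-time algorithm computes, for every discrete homogeneous instance, a $(\rho,b)$-portfolio for $\lambda=(1,\dots,1)$ and all $f$.*

**Proof**
Suppose such an algorithm exists. Choose $\delta>0$ with $\rho-3\delta\ge1-e^{-b/2}$. Let $(U,\mathcal F)$ have a cover of size at most $\kappa$, where $\kappa\le|\mathcal F|$. Build the network with $\gamma=1$, with $q=2$ opposite orders, and with
$$M=\max\{(bp)^2,\ |\mathcal F|,\ |U|,\ 2B^{2P}\}.$$
It has at most $2M^3$ nodes, and its edge lengths have $O(\log M)$ bits. So the algorithm outputs at most $M^C$ plans, where $C$ does not depend on $P$. Fix a constant $P>2C/\delta$. Then the network has polynomial size, and
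$$M^C<M^{\delta P/2}\le(M/(bp))^{\delta P}.$$

By Lemma 5.1, for some listed plan and some target the mean of the $\chi_{iv}$ is at least $\rho-2\delta$. The $2P$ sets $S_{iv}$ are disjoint and contain at most $bP\kappa$ sites in total. By concavity, the mean of $1-\exp(-|S_{iv}|/\kappa)$ is at most $1-e^{-b/2}\le\rho-3\delta$. Hence some $S_{iv}$, of size $t$ say, leaves at most a fraction
$$e^{-t/\kappa}-\delta$$
of $U$ uncovered. The set $S_{iv}$ depends only on the plan, on $i$ and $v$, and on the single option $x_i$. We can therefore find such a set in polynomial time by enumeration.

Put $\beta=\ln(1/\delta)$. The uncovered fraction is non-negative, so $t\le\beta\kappa$. Consequently
$$e^{-t/\kappa}-\delta\le e^{-t/\kappa-\delta}\le e^{-(1+\delta/\beta)t/\kappa}.$$
Select the at most $t$ members of $\mathcal F$ occurring in $S_{iv}$. Repeat the procedure on the uncovered elements, which still have a cover of size at most $\kappa$. Each round covers at least one element, and at least one element remains before the last round. So the total number of selected sets is at most
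$$\frac{\kappa\ln|U|}{1+\delta/\beta}+\beta\kappa.$$

We try every $\kappa\le|\mathcal F|$, abandon a value if some round finds no suitable set, and return the smallest cover found. For some fixed $\alpha>0$ and all large $|U|$, this approximates Set Cover within $(1-\alpha)\ln|U|$. Hence P = NP. □

## 6 Summary

In this paper we studied what a list of plans can guarantee for the OGCLP when the decay function is unknown. In the general model, the best ratio of finite lists on networks is the halving constant of the modeling vector. In the homogeneous model, the threshold for lists of polynomial size is $1-2^{-b}$, both for each power vector and for the class of all non-decreasing vectors. For the GCLP and for the latter class, the threshold for constructing a list in polynomial time in the discrete problem is $1-e^{-b/2}$, unless P = NP. Between the two thresholds short lists exist but are hard to find.

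Several questions remain. We do not know whether the threshold values themselves can be attained with polynomial size and in polynomial time, respectively. The algorithm is restricted to the discrete problem and to non-decreasing modeling vectors. The exponents of our polynomials grow quickly near the thresholds, so the constructions are not meant for direct practical use. Finally, the lower bounds rely on steps placed at precise distances. Much shorter lists may exist if the decay function is known to be convex or to have bounded slope.
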